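# A Dichotomy for Undirected Single-Visit Metacells in Loop Puzzles

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang (arXiv:2202.02046) showed that a loop puzzle genre is NP-hard if it has a 'T-metacell' gadget, and the MIT Hardness Group strengthened this to a framework for ASP-completeness. We determine exactly which gadgets can replace the T-metacell, among undirected square gadgets that are visited exactly once and can be rotated and reflected. Suppose that, in a set of such gadgets, some gadget allows both going straight and turning, and some gadget forbids at least one of the six ways through a cell. Then finding a loop on a rectangular board of these gadgets is ASP-complete. Under the Exponential Time Hypothesis it has no $2^{o(n)}$-time algorithm, where $n$ is the longer side, and this is tight. For every other set the problem is solvable in time linear in the number of cells.

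## 1 Introduction

Many pencil puzzles ask the solver to draw one loop through a grid. Tang [1] proved thirty such genres NP-complete by a common method. One builds a block of cells which the loop has to visit and which it can cross between any two of three exits. This block is the T-metacell.

The strongest version of the method that we know of is due to the MIT Hardness Group [2]. They obtain ASP-completeness [3], meaning that every NP search problem reduces to the puzzle with a polynomial-time bijection between solutions. They also allow T-metacells with a required exit or with directed exits. Their results have since been applied to further genres, for example in [4].

All of these metacells have a wall on one side. In this paper we show that no wall is needed, and we classify every set of undirected single-visit metacells closed under rotation and reflection. For example, it is enough to have a four-exit gadget which forbids just one turn, or just one straight passage. Up to symmetry there are ten metacells which suffice on their own, and two of them were known from [1, 2]. Our reductions are linear in both dimensions, so they also give a tight running-time bound, including for those two.

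In graph-theoretic terms, this is Hamiltonicity with forbidden transitions. Dichotomies for forbidden transitions are known for paths [5] and for directed 2-factors [6], but there the graph is arbitrary, whereas ours must be a full rectangle. A tight running-time bound for Hamiltonicity in general grid graphs appears in [7].

## 2 Framework

### 2.1 Introducing Tile Loop

A loop can cross a cell by six *passages*: the *straights* NS and EW, and the *turns* NE, NW, SE and SW. Two turns are *adjacent* if they share a side, and *opposite* otherwise.

A *tile* is a non-empty set of passages. It is *mixed* if it contains a straight and a turn, and *blank* if it contains all six passages. We name three tiles:

- the *T*, {EW, SE, SW};
- the *fork*, {NS, NE};
- the *claw*, {NS, NE, NW}.

Let $\mathcal F$ be a set of tiles closed under rotation and reflection. An instance of *$\mathcal F$-Loop* is a rectangular board with a tile of $\mathcal F$ in each cell. A solution is a single undirected loop visiting every cell exactly once, by a passage in that cell's tile. We write $n$ for the longer side of the board.

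**Theorem.**

1. *If $\mathcal F$ contains a mixed tile and a non-blank tile (possibly the same one), then $\mathcal F$-Loop is ASP-complete. Unless the Exponential Time Hypothesis (ETH) fails, its solvability cannot be decided in time $2^{o(n)}$.*
2. *Otherwise, $\mathcal F$-Loop can be solved in time linear in the number of cells.*
3. *In all cases it can be solved in time $2^{O(n)}$.*

For part 2, suppose first that no tile is mixed. Then we know of each cell whether it is straight or a turn, so the use of its top and left sides determines the use of the other two. Reading the cells in order leaves at most one candidate to check. If instead every tile is blank, it is classical that a loop exists, and is easily drawn, exactly when both sides are at least 2 and the area is even.

For part 3, use the standard cell-by-cell sweep. Record which of the at most $n+1$ frontier sides are crossed and how they are paired. The pairing is non-crossing, so there are at most $3^{n+1}$ states.

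It remains to prove part 1.

### 2.2 Revisiting Exact SAT

An instance of *Exact SAT* is a list of sets of variables, called clauses. A solution makes exactly one variable true in each clause.

We reduce 3SAT to it as follows. For each variable $x$, take a new variable $\bar x$ and the clause $\{x,\bar x\}$. For each 3SAT clause $Q$, take a new variable $y_\alpha$ for each satisfying assignment $\alpha$ of the variables of $Q$. Add the clause consisting of these $y_\alpha$. For each variable $x$ of $Q$, also add $\{\bar x\}\cup\{y_\alpha:\alpha(x)=\text{true}\}$.

This has linear size and is bijective on solutions. Now 3SAT is ASP-complete [3], and under ETH it has no algorithm subexponential in its number of clauses [8]. It therefore suffices to turn an Exact SAT instance with $N$ variable occurrences into a board with $n=O(N)$, bijectively on solutions. All the maps below are computable in polynomial time in both directions.

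### 2.3 Heights and Arrows

A *cover* is a set of disjoint loops visiting every cell. We describe covers by a height function, a familiar device for tilings [9].

Let the board have $R$ rows and $2c$ columns. The corners of cells are *points* $(i,j)$, with $0\le i\le R$ counted downwards and $0\le j\le2c$. Call a cell side *abnormal* if it is horizontal and not crossed, or vertical and crossed.

Exactly two sides of each cell are crossed, so each cell has equally many abnormal horizontal and abnormal vertical sides. This is the consistency condition for defining an integer function $u$ on points by $u(0,0)=0$ and

$$u(p)+u(q)=\begin{cases}1&\text{if the side }pq\text{ is abnormal},\\0&\text{otherwise.}\end{cases}$$

We have $u=0$ on the left and right edges, and $u=j\bmod 2$ on the top and bottom edges. Conversely, every integer function with these boundary values and all adjacent sums in $\{0,1\}$ describes a cover.

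Counting crossings from the left shows that $(i,j)$ is inside the cover, by the even–odd rule, exactly when $j+u(i,j)$ is odd. Joining adjacent inside points gives the *inside graph*.

In each cell the inside corners are one, two or three consecutive corners, so the inside region deformation retracts onto this graph. Hence **a cover is a single loop exactly when its inside graph is a tree.** This viewpoint is also central to [2].

In a straight cell, opposite corners have equal heights. A turn has two abnormal sides meeting at some corner $p$, and we call it the *turn at $p$*. It has $u(p)=u(p')+1$, where $p'$ is the opposite corner, and equal heights at the other two corners. So a tile lacking the turn at $p$ imposes $u(p)\le u(p')$. We call this inequality an *arrow* $p\to p'$.

In our constructions some interior points will be called *variable*, and the other interior points *fixed*.

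**Lemma 1.** *Suppose every fixed point has a fixed neighbour and a path of arrows to the left or right edge. Then $u=0$ at every fixed point.*

*Proof.* The arrows give $u\le0$ at fixed points, and adjacent heights have non-negative sum. ∎

### 2.4 Creating Corridors

We first rewrite the Exact SAT instance. Replace each clause by an *at-least-one* clause and an *at-most-one* clause. Give each of the resulting $m=2N$ occurrences its own variable, and call that occurrence its *main* occurrence. Arrange the copies of each original variable in a cycle, and add the at-least-one clause $\neg x\vee x'$ whenever $x'$ follows $x$.

The cycles force copies to agree. Thus solutions correspond bijectively to the original ones, and **in every solution each clause has exactly one true literal.** Each of the variables $x_1,\dots,x_m$ has a main occurrence, a positive cyclic occurrence and a negative cyclic occurrence, in three different clauses.

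If there are $M$ clauses, label them $m+6,m+9,\dots,m+3M+3$, and put $c=m+3M+7$. Call the interior points of column $2k-1$ *corridor $k$*, and those of column $2k$ *gap $k$*.

We place a sequence of sets of points, called *pieces*. For the $h$th piece we use coordinates

$$\langle d,j\rangle=(10h+d+j,\;j).$$

A *rung in gap $k$* is the one-point piece $\langle0,2k\rangle$. For $g=1,\dots,m$ in order, *group $g$* consists of three pieces:

1. a rung in gap 2;
2. the *chain* $A_g=\{\langle0,j\rangle:5\le j\le2(c-g)\}$, with its leaves;
3. the chain $B_g=\{\langle0,j\rangle:3\le j\le2(c-g)\}$, with its leaf.

The leaves represent occurrences of $x_g$. For an occurrence in the clause labelled $\ell$, put $k=\ell-g+1$, so that $7\le k\le c-g-3$. The main occurrence gives $A_g$ the *upper leaf* $\langle-2,2k\rangle$. The positive and negative cyclic occurrences give $A_g$ and $B_g$, respectively, a *lower leaf* $\langle2,2k-2\rangle$. In each case the leaf is diagonally adjacent to its *parent* $\langle0,2k-1\rangle$.

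After the groups, place a rung in gap 1. Then place a rung in gap $\ell-m$ for each $\ell$ with $m+2\le\ell\le c-1$ that is not a label. With $H$ pieces in total, take $R=10(H+1)+2c$. Both dimensions are $O(N)$.

Call a set $U$ of points of pieces *admissible* if:

- it meets each chain in an initial segment, starting from the left;
- it contains a leaf of an at-least-one clause only if it contains the parent;
- it contains a leaf of an at-most-one clause whenever it contains the parent.

The *thin drawing* of $U$ is the cover with $u=1$ on $U$ and $u=0$ at all other interior points. Its inside graph $G(U)$ is obtained from the corridors by deleting the corridor points of $U$ and adding the gap points of $U$.

**Lemma 2.** *The admissible sets $U$ for which $G(U)$ is a tree correspond bijectively to solutions of the formula. Each of them is a union of whole pieces.*

*Proof.* A complete chain cuts every corridor it meets. It attaches the part of corridor $k$ below the cut to the part of corridor $k+1$ above the chain. So the corridors are shifted one place to the left, and the first corridor to be cut comes to an end. Let *lane $\ell$* be the part of the graph that starts at the top of corridor $\ell$, followed through these shifts.

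Suppose $G(U)$ is a tree. We show by induction that the graph above group $g$, apart from the leaves, consists of the following trees:

- lane 1, continuing in corridor 1;
- the union of lanes $2,\dots,g+1$, continuing in corridor 2;
- lane $\ell$, continuing in corridor $\ell-g+1$, for $g+2\le\ell\le c-1$;
- lane $c$, continuing in corridors $c-g+1,\dots,c$.

We also show that each earlier leaf in $U$ with label $\ell$ joins lanes $\ell$ and $\ell+1$. In particular, such leaves touch neither lane $c$ nor lanes $1,\dots,m+2$. All this is clear for $g=1$.

If neither chain of group $g$ is complete, then $U$ has no point in gap $c-g$ from this group onwards. This separates lane $c$ from lane 1. If $U$ contains the first points of both chains, then corridors 3 and 2 are both cut, which isolates lanes $2,\dots,g+2$.

So one chain is complete and the other is empty. The complete chain ends the tree in corridor 2 or the tree in corridor 3. The rung of the group must therefore be in $U$, joining these two trees. This gives the required list for $g+1$.

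An upper leaf joins corridors $k$ and $k+1$ before the group's shift. A lower leaf belongs to an at-least-one clause, so it is present only if its own chain is complete. It then joins corridors $k-1$ and $k$ after the shift. Either way the leaf joins lanes $\ell$ and $\ell+1$, completing the induction.

The final rungs offer one connection between lanes 1 and 2, and one between lanes $\ell$ and $\ell+1$ for each non-label $\ell\ge m+2$. Given the structure above, $G(U)$ is thus a tree exactly when $U$ contains every final rung and exactly one leaf of each clause.

Make $x_g$ true when $A_g$ is complete. An at-least-one clause has a leaf in $U$, so it has a true literal. An at-most-one clause has only one leaf in $U$, so it has at most one true literal. The assignment is therefore a solution, and every clause has exactly one true literal.

By admissibility, the leaf of that literal is the one in $U$. So $U$ is a union of whole pieces and is determined by the assignment. Conversely, for any solution, taking all rungs and the pieces of the true literals meets the condition for a tree. ∎

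To apply Lemma 1 we use the *diagonals* on which $i-j$ is constant. Since $R>2c$, each diagonal with interior points has an end on the left or right edge which is not a corner of the board. The diagonals with $|d|\le4$ for some piece have both ends of this kind.

An *obstacle* on a diagonal is a run of variable points, or a cell which is unavailable for an arrow. If a diagonal has one obstacle, we direct arrows from its fixed points away from the obstacle. If it has none, we direct them to an end as above. We call these the *standard arrows*. They use no cell of the first or last row. Each cell of those rows makes the same turn in all our drawings, and receives any tile containing that turn.

### 2.5 Metacell Summary

Assume the hypothesis of part 1. If $\mathcal F$ has a non-blank mixed tile, call it $P$. Otherwise $\mathcal F$ contains the blank, and we let $P$ be any non-blank tile. Thus the blank is available whenever $P$ is not mixed. The following cases are exhaustive.

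| Straights in $P$ | Turns in $P$ | Subsection |
|---|---|---|
| two | at most three | 3.1 |
| one | one, or two opposite | 3.2 |
| one | none, or two adjacent | 3.3 |
| none | one, or two opposite | 3.4 |
| one | three or four | 3.5 |
| none | two adjacent, three or four | 3.5 |

To apply the theorem to a puzzle genre, one needs square gadgets of a fixed size for the tiles of such a set $\mathcal F$, with two properties:

(a) every rectangular array of gadgets is a puzzle, each of whose solutions traces a solution of the corresponding $\mathcal F$-Loop board;

(b) every solution of that board is traced by some solution of the puzzle.

The genre is then NP-hard and, under ETH, has no $2^{o(n)}$-time algorithm. If the genre is in NP and the solution in (b) is unique and efficiently computable, it is ASP-complete.

## 3 Main Gallery

Each subsection states the tiles it covers and then gives the reduction. Earlier results, where known, are noted at the end.

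### 3.1 Both Straights

**Tiles:** $P$ contains both straights and at most three turns.

Use the corridor board, with the points of the pieces as variable points. Consider the thin drawings of unions of whole pieces. Outside the first and last rows, the passages they use are as follows.

- A cell with no variable corner uses NS.
- A cell with one variable corner $p$ uses NS or the turn at $p$.
- A cell with two variable corners uses NS or EW.

By Lemma 2, it suffices to choose tiles which allow these passages and force every cover to be the thin drawing of an admissible set.

Suppose first that $P$ contains a turn. Place an arrow from each chain point to its predecessor. Place an arrow between each leaf and its parent, in the direction that admissibility requires. The latter arrow occupies one cell of the diagonal $d=\pm1$, and we count that cell as an obstacle. A chain has at most one leaf on each side, so every diagonal has at most one obstacle. Add the standard arrows.

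Each cell now carries at most one arrow. If the cell may use the turn at $p$, its arrow starts at a corner adjacent to $p$. Since $P$ contains some turn and lacks an adjacent one, a rotation or reflection of $P$ allows the required passages and imposes the arrow.

Lemma 1 gives $u=0$ at fixed points. Each variable point has a fixed neighbour, so its height is 0 or 1. The arrows between variable points make the set of those with height 1 admissible.

Now suppose $P=\{\mathrm{NS},\mathrm{EW}\}$. Put the blank in the first and last rows and in cells with exactly one variable corner. Put $P$ everywhere else. Each $P$ equates the heights at both pairs of opposite corners, so $u$ is constant on each piece.

Count blanks as obstacles. The standard arrows are then present except on the diagonals $d=\pm1$ of chains. There, $\langle-1,j\rangle$ has the same height as $\langle-3,j+1\rangle$, unless the cell between them touches the upper leaf. In that case it has the same height as $\langle1,j-1\rangle$ and $\langle3,j-2\rangle$, since the lower leaf has a different parent. The diagonal $d=1$ is symmetric. So Lemma 1 applies again, and every cover is the thin drawing of a union of whole pieces.

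### 3.2 Forks and Opposite Turns

**Tiles:** $P$ is {NS, NE} or {NS, NE, SW}.

Keeping its straight vertical, we can reflect $P$ to contain the turn at any chosen corner $p$. It then forbids EW and equates the heights of the two corners adjacent to $p$.

Use the corridor board again. For a piece $K$ consisting of a chain and its leaves, call the orthogonal neighbours of its points the *halo*. If the chain occupies columns $s$ to $r$, the halo consists of:

- $\langle-1,j\rangle$ and $\langle1,j-1\rangle$ for $s\le j\le r+1$;
- $\langle-3,j\rangle$ and $\langle-3,j+1\rangle$ for an upper leaf in column $j$;
- $\langle3,j-1\rangle$ and $\langle3,j\rangle$ for a lower leaf in column $j$.

The variable points are now the pieces and the halos. The *thick drawing* of a union of pieces has $u=-1$ on each chosen $K$, $u=1$ on its halo and on each chosen rung, and $u=0$ at the other interior points.

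We compare its inside graph with that of the thin drawing.

- Along a chosen chain, each corridor loses three consecutive points and each gap gains three. The gained segment joins the upper part of the corridor on its right to the lower part of the corridor on its left.
- An upper leaf in column $j$ extends this segment to $\langle-3,j\rangle$, where it meets the upper parts of both neighbouring corridors. The point $\langle-2,j+1\rangle$ becomes pendant. A lower leaf is the same picture rotated by $180^\circ$.
- At the start of the chain, the gained point $\langle1,s-1\rangle$ is pendant.
- At the end, the next corridor loses $\langle-1,r+1\rangle$, but the last segment is attached both above and below the break.

So the two inside graphs agree up to contracting subtrees, and one is a tree exactly when the other is. It remains to choose tiles whose covers are precisely the thick drawings.

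By the list of halo points, the cells outside the first and last rows are of four kinds. In each we orient $P$ as shown, which allows the passages needed.

| Variable corners | Passages needed | Corners equated |
|---|---|---|
| none | NS | NW and SE |
| one | NS, and the turn at that corner | the two adjacent to it |
| one in $K$, two in the halo | NS, and the turn at the fixed corner | the halo corners |
| two in $K$, two in the halo | NS | the corners in $K$ |

Each diagonal contains at most one run of variable points. Consecutive fixed points on it are equated, as are the steps to the left and right edges. By Lemma 1, $u=0$ at all fixed points. In particular each rung has height 0 or 1.

Cells of the third kind link each halo in a cycle around its piece, so $u$ has a constant value $\mu\in\{0,1\}$ on that halo. Cells of the fourth kind make $u$ a constant $\lambda$ on $K$. Here $\lambda+\mu\in\{0,1\}$, and the value 1 would make those cells EW. Hence $\lambda=-\mu$, and the cover is a thick drawing.

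The fork is the T-metacell with a required side exit, whose ASP-completeness was proved in [2].

### 3.3 The T, the Claw and a Single Straight

**Tiles:** $P$ is the T, the claw, or {NS} (with the blank).

Take a fork board from subsection 3.2, and replace each fork by the corresponding rotation or reflection of the block in Figure 1. Cells are named by (row, column), and the unlettered cells are called *drawn*.

```
   1 2 3 4 5 6 7 8 9
           │
1  ┌─────┐ └───────┐
2  │ ┌─┐ │ ┌─────┐ │
3  │ │ └─┘ │ ┌───┘ │
4  │ │ ┌───┘ └─────┘
5  │ │ │ ┌─e f g h i
6  │ │ │ │ d─┘ │ │ │
7  │ │ │ │ c───┘ │ │
8  │ └─┘ │ b─────┘ │
9  └─────┘ a───────┘
```
*Figure 1: A $9\times9$ fork metacell*

Suppose all drawn cells are forced as shown. Each lettered cell needs one more edge, taken from the sequence

bottom exit, $ab$, $bc$, $cd$, $de$, $ef$, $fg$, $gh$, $hi$, right exit.

The chosen edges must alternate, which leaves two solutions:

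- top, $e,d,f,g,c,b,h,i,a$, bottom;
- top, $e,f,d,c,g,h,b,a,i$, right.

Each is a single path through all 81 cells. So the block is a fork with one solution for each passage. It remains to force the drawn cells while allowing these solutions.

*The claw* requires one chosen side and imposes nothing else. Orient the five drawn paths, with the one at $e$ directed towards the top exit. Let each drawn cell require its outgoing edge, and each lettered cell its drawn edge.

*For the T*, bar every side except the drawn edges, the edges $ab,\dots,hi$, and exits which face other exits. Every required exit faces an exit, because the fork board has a cover. Thus drawn cells have two open sides, and lettered cells have two or three.

We realise these bars by Tang's argument [1, §2.4]. Join two cells when a bar separates them, with an extra vertex beyond each boundary side. This graph consists of paths and cycles, which we orient consistently. A cell with one bar puts the wall of its T there. A cell with two bars puts it on the incoming one. Every interior bar is then the wall of at least one T.

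*For {NS}*, give each drawn straight its single passage and leave all other cells blank. Every drawn turn except $(1,5)$, $(3,3)$ and $(4,6)$ either has both its edges supplied by neighbouring straights, or has its other two sides blocked by them. Once those turns are fixed, $(4,6)$ has two edges supplied, while $(1,5)$ and $(3,3)$ are blocked on the left and below.

For the T, NP-completeness is due to [1] and ASP-completeness to [2].

### 3.4 A Single Turn or Opposite Turns

**Tiles:** $P$ is {NE} or {NE, SW} (with the blank).

Take a board of Ts, and replace each by the corresponding rotation of Figure 2. Lettered cells are blank. Each drawn cell has the orientation of $P$ containing the turn shown. As in several gadgets of [1], we use rotations only, so that unwanted openings do not line up.

```
   1 2 3 4 5
1  ┌ ┐ ┌ a ┐
2  b └ ┘ ┌ ┘
3  c d e f g
4  ┌ ┘ h i j
5  └ k l └ ┘
```
*Figure 2: A $5\times5$ T-metacell made of turns*

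We first check that no drawn cell is *reversed*, that is, uses the opposite turn. Reversal changes the use of all four sides, so it spreads to adjacent drawn cells, including those in neighbouring blocks. Every drawn cell is connected through drawn cells to a corner of its block. A reversed corner either leaves the board or forms a $2\times2$ loop with three other reversed corners. So all drawn cells are as shown.

Reading each side of the block clockwise, positions 1, 2 and 5 are drawn. Position 4 faces position 2 of the next block, or the edge of the board. The top middle cell is also drawn, so the only exits are at $c$, $g$ and $l$.

Cell $a$ already has two edges, and $bc$ and $kl$ are forced. The edge $ij$ would close a small loop, so $jg$ is forced. We now have three paths, $c\sim f$, $d\sim l$ and $g\sim i$. There are three choices at $e$.

- If $e$ joins $d$ and $f$, the only completion is left, $c\sim f$, $e$, $d\sim l$, $h$, $i\sim g$, right.
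- If $e$ joins $d$ and $h$, then $hl$ would close a small loop. The only completion is left, $c\sim f$, $g\sim i$, $h$, $e$, $d\sim l$, bottom.
- If $e$ joins $f$ and $h$, the only completion is right, $g\sim i$, $h$, $e$, $f\sim c$, $d\sim l$, bottom.

So the block is a T with one solution for each passage.

### 3.5 Adjacent Turns

**Tiles:** $P$ has one straight and at least three turns, or has no straight and contains two adjacent turns.

Given any two adjacent turns and either straight, some orientation of $P$ allows those turns and forbids that straight. (When $P$ has three turns, the diagonal reflection fixing the missing turn exchanges the straights.) Also, a mixed tile can be oriented to allow any given straight and turn. These are the only facts about $\mathcal F$ that we use.

**Rows.** The board has odd width $w=4t-1$. Along a row, whether a vertical side is crossed changes at each turn and stays the same at each straight. Neither end is crossed, so each row has an odd number of straights. Moreover, its leftmost and rightmost straights are *natural*, meaning NS in an odd column or EW in an even column.

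We *mark* one or two cells in each row. Unmarked cells forbid their natural straight, with one exception given below for cells between two marks. Hence all straights lie between the marks, inclusive. A row with one mark, or with two adjacent marks, has exactly one straight.

Suppose the only straight of a row is in column $p$. Its top side must be crossed if $p$ is odd, and uncrossed if $p$ is even. Call this the *entry condition*. Subject to it, the row is determined by its top sides.

- Cells are joined horizontally in pairs, working inwards from both ends. This leaves $p$ alone if it is odd, and joins $p-1,p,p+1$ if it is even.
- In every column except $p$, exactly one of the top and bottom sides is crossed.

**Caps.** For $k=1,\dots,t$, mark column $w-2k+1$ in row $2k-1$, and column $2k-1$ in row $2k$. These two rows create one new arc with its ends in those two columns. Each earlier end zigzags within a pair of columns and returns to its own.

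Put $J=2t$. Below this cap we have *strands* $1,\dots,t$ in columns $1,3,\dots,2t-1$. They are joined by nested arcs to *return strands* in columns $J,J+2,\dots,w-1$. The board ends with the mirror image of this cap. On their own, the two caps would give $t$ concentric loops.

Between the caps we insert bands of rows. Each band restores the strand positions and passes the return strands through. A *saddle at $i$* joins strands $i$ and $i+1$ above, and starts a new arc in their place below, as in a Temperley–Lieb diagram. Two consecutive rows with their straights in column $2i$ make a saddle at $i$. Two with their straights in column $2i-1$ change no connections.

**Optional bands.** The band $O(i)$, for $i<t$, has two rows, each marked in columns $2i-1$ and $2i$. The entry condition makes the second row repeat the choice of the first. So the band has two solutions: a saddle at $i$, or nothing.

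**Switch bands.** For $a<b<e<t$, put $x=2a-1$, $y=2b$ and $z=2e$. The band $S(a;b,e)$ has four rows, marked in columns

$$\{x,y\},\qquad\{y,J\},\qquad\{z,J\},\qquad\{x,z\}.$$

In its second and fourth rows, cells strictly between the marks forbid the unnatural straight instead of the natural one. This is the exception mentioned above.

Consider a cell strictly between the marks, whose column has so far had an even number of straights in this band. In the first and third rows, its top side is crossed exactly when the column is odd. In the second and fourth rows, it is crossed exactly when the column is even. In both cases the only straight consistent with its top side is the forbidden one, so the cell turns.

This applies throughout the first three rows, which therefore have one straight each. The entry condition leaves five sequences of columns:

$$(y,y,z),\quad(y,J,z),\quad(y,J,J),\quad(x,J,z),\quad(x,J,J).$$

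The second and third sequences close a $2\times2$ loop in columns $y-1,y$ of rows 2 and 3. In the others, column $y$ has had an even number of straights, so row 4 also has exactly one straight. The fourth sequence then closes a $2\times2$ loop in columns $J,J+1$ of rows 3 and 4. By the entry condition, only

$$(y,y,z,z)\qquad\text{and}\qquad(x,J,J,x)$$

remain. The first, which we call *on*, makes saddles at $b$ and $e$.

In the second, which we call *off*, row 1 keeps strand $a$ in column $x$ and moves strand $a+1$ to column $x+1$. Row 2 joins them. Every other strand continues through these two rows, with the first return strand moving through columns $J$, $J+1$, $J-1$. Rows 3 and 4 mirror rows 2 and 1. The net effect is one saddle at $a$.

We must check that tiles allowing both solutions exist. Each marked cell needs one straight and one turn. The only unmarked cells whose top sides differ between the solutions are in column $x$ of rows 2 and 3, and their left sides agree. So each unmarked cell needs at most two adjacent turns. The same holds in the caps and the optional bands, where the top sides of unmarked cells never vary.

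**The reduction.** Call the even numbers $2,4,\dots,t-1$ *slots*, choosing an odd $t=O(N)$ to give exactly the number needed. Each Exact SAT clause gets a slot. A variable occurring in the clauses with slots $q_1,\dots,q_k$ gets private slots $h_0<\dots<h_k$, all smaller than every clause slot.

First insert $O(i)$ for every odd $i<t$. Then, for each variable, insert

$$O(h_0),\qquad O(h_k),\qquad S(h_{i-1};h_i,q_i)\quad(1\le i\le k).$$

The board has $O(N)$ rows.

We claim that the result is a single loop exactly when each $i<t$ receives exactly one saddle. If $i$ receives none, the outer $i$ loops are never joined to the rest. An odd $i$ can receive at most one. Two successive saddles at the same slot enclose a separate loop, because saddles at other slots use other strands. Finally, if every $i$ receives exactly one, each saddle merges two different loops, and one loop remains.

For $0<i<k$, slot $h_i$ receives exactly one saddle when switches $i$ and $i+1$ agree, and not otherwise. So all switches of a variable agree, and their common state determines its two optional bands. A clause slot receives exactly one saddle precisely when exactly one of its variables is on. This is the required bijection, and it completes the proof of the theorem. ∎

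## 4 Limitations of the Classification

The theorem concerns gadgets with at most one exit per side which are visited exactly once. It does not classify gadgets that may be skipped or visited twice, gadgets available in only one handedness, or the directed metacells of [2]. For a gadget with four exits, the single visit must be established from the rules of the genre, for example by a colouring argument.

Part 2 concerns boards made entirely from the given tiles. A genre with an easy set of metacells may still be hard for other reasons.

## 5 Closing Remarks

Some clues are already tiles, so no gadget is needed. In Detour [1], the loop visits every cell, and a number gives the count of turns in its region. Suppose every region is a single cell. An unclued cell is then the blank, a 0 is {NS, EW}, and a 1 is the set of all turns. By the theorem, this form of Detour is ASP-complete even if all given clues are 0, and even if all given clues are 1. It is solvable in linear time if every cell is clued.

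The natural next question is whether there is an equally simple criterion when gadgets may be skipped or crossed twice. This would cover the ice cells in genres such as Barns and Icelom.

## Appendix A: List of Single Metacells

There are eighteen tiles up to rotation and reflection. Each is considered here on its own, in all its orientations.

Tiles proved hard here for the first time, to our knowledge:

- {NS, NE, NW}
- {NS, NE, SW}
- {NS, NE, NW, SE}
- {NS, NE, NW, SE, SW}
- {NS, EW, NE}
- {NS, EW, NE, NW}
- {NS, EW, NE, SW}
- {NS, EW, NE, NW, SE}

Tiles already known to be ASP-complete [2], for which we add the tight bound under ETH:

- {EW, SE, SW}
- {NS, NE}

Tiles solvable in linear time:

- the five tiles containing only turns;
- the two tiles containing only straights;
- the blank.
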